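# The Minimum Energy of Ideal Distillation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the least vapor duty with which any distillation network can turn given feeds into given products, for mixtures with constant relative volatilities and constant molar overflow. The numbers of components, feeds and products are arbitrary, the splits need not be sharp, and the stages may be connected in any way. The answer is the supremum of an explicit function of one variable. First, we show that this supremum is a lower bound for every network. This proves the conjecture of Halvorsen and Skogestad (2003) that no arrangement needs less vapor than the fully thermally coupled one. Second, we show that finite networks approach the bound for every separation task. Third, we allow heat integration at a single pressure. It saves nothing for two components, but for three or more it reaches the limit set by the second law. Finally, we compare with the state-of-the-art mixed-integer model and show that, for six components, its optimum can be physically unattainable.

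## 1. Introduction

Distillation performs most liquid separations in the chemical industry, and its energy use depends strongly on how the columns are connected. The search for good flowsheets has therefore become a large nonconvex optimization problem. Tumbalam Gooty, Agrawal and Tawarmalani (2020) formulated it as a mixed-integer nonlinear program, MINLP (A), and solved five-component instances to within 1%. Behind such searches lies a question that no finite list of configurations can settle: how little energy does a given separation need when every flowsheet is allowed?

We answer this question under the physical assumptions used in that literature. First, we attach to every stream a signed *charge*, built from Underwood's function, and show that only a reboiler can increase the total positive charge. This gives a lower bound for all networks. Second, we show that there is no other obstruction, so the bound is the exact minimum for arbitrary feeds and products (Theorem 1). Third, we find the exact minimum when hotter stages may heat colder ones (Theorem 2). For liquid feeds and products and at least three components, the first minimum is the peak of a certain function, and the second is determined by its average.

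In §2, we describe the process and review earlier work. §3 defines the problem and states Theorem 1. We prove the lower bound in §4 and its attainability in §5. Heat integration is treated in §6. We compare with MINLP (A) in §7 and conclude in §8.

## 2. The Distillation Process

Consider $N\ge2$ components with relative volatilities $\alpha_1>\dots>\alpha_N>0$. A *stream* is a vector $f\in\mathbb R^N_+$ of component flowrates together with a phase, liquid ($\mathsf L$) or vapor ($\mathsf V$). We write $|f|=\sum_pf_p$, and call the stream *positive* if every $f_p>0$. Let $X$ be the unit simplex and $X^\circ$ its relative interior. A liquid of composition $x\in X$ is in equilibrium with the vapor of composition
$$y_p(x)=\frac{\alpha_px_p}{\bar\alpha(x)},\qquad \bar\alpha(x)=\sum_p\alpha_px_p .$$

There are three kinds of units.

- A *mixer* adds streams of the same phase.
- A *splitter* divides a stream into streams of the same phase and composition.
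- A *stage* receives a liquid $l^{\rm in}$ and a vapor $v^{\rm in}$. For some $x\in X$, it releases a liquid $l=|l|x$ and a vapor $v=|v|y(x)$, with $l+v=l^{\rm in}+v^{\rm in}$. Any of these streams may be zero. Its *duty* is $Q=|v|-|v^{\rm in}|$.

Under constant molar overflow, $Q$ is the heat supplied, measured in moles vaporized. A stage is a tray if $Q=0$, a partial or total reboiler if $Q>0$, and a condenser if $Q<0$.

A *network* is a finite set of units connected by streams, at steady state. Streams that come from no unit are its feeds, and streams that go to no unit are its products. Its *vapor duty* is
$$\mathit{VD}=\sum_{\text{stages }s}Q_s^+ ,$$
where $a^\pm=\max\{\pm a,0\}$. The definition covers thermal couplings, dividing walls, side draws, intermediate heat exchangers, bypasses and recycles.

Underwood (1948) found the minimum vapor flow of a single column. Fidkowski and Królikowski (1987) showed that the fully thermally coupled (FTC), or Petlyuk, configuration is the best of the standard ternary arrangements. Halvorsen and Skogestad (2003) computed its duty for any number of components. They conjectured that no arrangement of adiabatic sections without internal heat exchange does better. We know of no earlier proof. Nallasivam et al. (2016) and Tumbalam Gooty et al. (2020) optimize numerically over regular-column configurations with one feed and pure products. Jiang et al. (2022) treat several feeds and products in one column. The IDEAS approach (Drake and Manousiouthakis, 2002) recognizes that optimization over all networks is an infinite linear program, and approximates it by finite ones. In effect, we solve such a program in closed form.

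Some of our tools come from other fields. The map $y(x)$ has the form of the Langmuir isotherm, and Underwood roots correspond to the Riemann invariants of the chromatography equations (Rhee et al., 1970; Canon and James, 1992). Piecewise linear entropies and superpositions of entropies are familiar for such systems (James et al., 1995; Serre, 2000). Proposition 3 is a representation of this type, which we prove without smoothness assumptions. The use of the Hahn–Banach theorem to construct thermodynamic potentials goes back to Feinberg and Lavine (1983).

## 3. Problem Definition

A *task* consists of finite lists $\mathcal F$ of feeds and $\mathcal P$ of products, all nonzero. The two lists have the same total flow vector $F$, and every $F_p>0$. The task is *positive* if all of its streams are. A two-phase feed or product is listed as two streams. For a function $\varphi$ of streams, write
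$$\Delta\varphi=\sum_{\mathcal P}\varphi-\sum_{\mathcal F}\varphi .$$
In particular, $\Delta V$ is the vapor flow in the products minus that in the feeds.

Let $\mathcal T=(0,\infty)\setminus\{\alpha_1,\dots,\alpha_N\}$, and let $I_q=(\alpha_{q+1},\alpha_q)$ for $1\le q<N$. For $t\in\mathcal T$, the *charge* of a stream is
$$\kappa_t(f,\mathsf L)=\sum_p\frac{\alpha_pf_p}{t-\alpha_p},\qquad 
\kappa_t(f,\mathsf V)=\kappa_t(f,\mathsf L)+|f|=\sum_p\frac{t\,f_p}{t-\alpha_p}. \tag{1}$$
Mass balance gives $\Delta\kappa_t=\Delta V$. Define
$$G(t)=\sum_{\mathcal P}\kappa_t^+-\sum_{\mathcal F}\kappa_t^+,\qquad G^*=\sup_{t\in\mathcal T}G(t). \tag{2}$$
We have $G=0$ for $t<\alpha_N$ and $G=\Delta V$ for $t>\alpha_1$, so $G^*\ge\max\{0,\Delta V\}$. The function $G=\Delta\kappa_t^+=\Delta V+\Delta\kappa_t^-$ is bounded, because $\kappa_t^+$ is bounded just below each pole and $\kappa_t^-$ just above it.

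**Theorem 1.** *The following hold for every task.*

1. *Every network that performs the task has $\mathit{VD}\ge G^*$.*
2. *If the products are positive, then for every $\varepsilon>0$ an acyclic network performs the task exactly, with $\mathit{VD}\le G^*+\varepsilon$.*
3. *For arbitrary products, $G^*$ is the least value of $\liminf\mathit{VD}$ over sequences of networks that have the given feeds and whose products converge to the given ones.*

Part 3 is the appropriate statement for pure products, which are obtained only in the limit of infinitely many stages.

**Remark 1.** A tray with a common Murphree vapor efficiency in $[0,1]$ is a stage with a vapor bypass, so it is covered. Unequal constant latent heats are also covered, if sensible heat is neglected. As in Mathew et al. (2023), multiply the flow of each component by its latent heat. This preserves the equilibrium relation and turns the energy balance into constant molar overflow. ∎

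## 4. Lower Bound on Vapor Duty

### 4.1 Monotonicity of Positive Charge

By (1),
$$\kappa_t(y(x),\mathsf V)=\frac{t}{\bar\alpha(x)}\,\kappa_t(x,\mathsf L). \tag{3}$$
Thus the two outlets of a stage never carry charges of opposite signs.

**Proposition 1.** *Let $t\in\mathcal T$. Set $h_t(x)=1$ if $\kappa_t(x,\mathsf L)>0$, and $h_t(x)=0$ otherwise. Every network, with stage compositions $x_s$, satisfies*
$$G(t)\le\sum_sh_t(x_s)\,Q_s\le\mathit{VD}. \tag{4}$$

*Proof.* Internal streams cancel, so $G(t)$ is the sum over all units of the increase in total $\kappa_t^+$ from inlets to outlets. This increase is zero at a splitter. It is nonpositive at a mixer, since $(a+b)^+\le a^++b^+$.

At a stage, let $a,b$ be the inlet charges and $a',b'$ the outlet charges. By (1) and mass balance, $a'+b'=a+b+Q$. By (3), with $h=h_t(x)$,
$$(a')^++(b')^+=h(a'+b')=h(a+b)+hQ\le a^++b^++hQ .$$
Summing over the units gives the first inequality. The second holds because $0\le h_t\le1$. ∎

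This proves part 1 of Theorem 1.

### 4.2 Optimality of the FTC Configuration

Consider one feed $F$ with vapor flow $V_F$. Its Underwood roots $\theta_q\in I_q$ solve $\sum_p\alpha_pF_p/(\alpha_p-\theta)=V_F$. The feed is to be divided into groups of consecutive components, with a sharp cut between $q$ and $q+1$ for each $q$ in a nonempty set $\mathcal Q$. The feed and each product may be a liquid, a vapor, or two phases in equilibrium. Let $V_{>q}$ be the vapor flow in the products that consist of components $p>q$.

**Corollary 1.** *For this task,*
$$G^*=\max_{q\in\mathcal Q}\Bigl[\sum_{p\le q}\frac{\alpha_pF_p}{\alpha_p-\theta_q}-V_F+V_{>q}\Bigr]. \tag{5}$$

*Proof.* By (3), two phases in equilibrium can be treated as one item in (2). Let $k(t)$ be the charge of the feed. For $q\in\mathcal Q\cup\{0,N\}$, let
$$k_q(t)=\sum_{p>q}\frac{\alpha_pF_p}{t-\alpha_p}+V_{>q}.$$
A product has positive charge if all its volatilities are below $t$, and negative charge if all are above $t$. At most one product is of neither kind. Hence $\sum_{\mathcal P}\kappa_t^+=\max_qk_q$, and $G=\max_q\min\{k_q,\,k_q-k\}$.

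The terms $q=N$ and $q=0$ are at most $0$ and $\Delta V$, respectively. For $q\in\mathcal Q$, the function $k_q$ decreases on $(\alpha_{q+1},\infty)$, the function $k_q-k$ increases on $(0,\alpha_q)$, and the two agree at $\theta_q$. So the supremum of their minimum is $k_q(\theta_q)>0$, which is the bracket in (5). The bracket is at least $\Delta V$, because $\alpha_p/(\alpha_p-\theta_q)>1$ for $p\le q$. ∎

For liquid products, (5) is the boilup that Halvorsen and Skogestad (2003) derived for the FTC configuration with infinitely many stages. Proposition 1 therefore proves their conjecture, and it does so even when every stage may be heated or cooled.

## 5. Attainability of the Bound

We first show that every task with positive products can be performed at some cost. Duality then expresses the least cost through a potential, and we show that every potential is a superposition of the functions $\kappa_t^\pm$ and linear terms.

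### 5.1 Feasibility

The following construction is a form of Craig's countercurrent distribution.

**Lemma 1.** *Every task with positive products is performed by an acyclic network. If the feeds are also positive, all nonzero streams of this network are positive.*

*Proof.* Condense the vapor feeds and mix everything into the liquid $F$. Let $\pi_p=\alpha_p/(1+\alpha_p)$. For any liquid $f$, the vapor $(\pi_pf_p)_p$ and the liquid $((1-\pi_p)f_p)_p$ are in equilibrium, so one stage produces them from $f$. Condense the vapor and repeat on both streams, to depth $n$. The streams that were vaporized exactly $j$ times carry a total flow $F_p\binom nj\pi_p^j(1-\pi_p)^{n-j}$ of component $p$.

Assign each $j$ to an index $r$ for which $\pi_r$ is nearest to $j/n$, and mix the streams assigned to $r$ into $b^r$. The $\pi_p$ are distinct, so the law of large numbers gives $b^r\to F_re_r$, where $e_r$ is the $r$th unit vector.

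For large $n$, the $b^r$ form a basis, and each product is $P^i=\sum_r\lambda_{ir}b^r$ with $\lambda_{ir}\to P^i_r/F_r>0$. Since $\sum_iP^i=F=\sum_rb^r$, we have $\sum_i\lambda_{ir}=1$. Split and mix in these proportions, and vaporize the products that are required as vapor. ∎

### 5.2 Duality

**Definition 1.** A *potential* is a function $\varphi$ of positive streams whose restrictions $\varphi_{\mathsf L}$ and $\varphi_{\mathsf V}$ to the two phases are finite, convex and positively homogeneous, and satisfy
$$\nabla\varphi_{\mathsf V}(y(x))-\nabla\varphi_{\mathsf L}(x)=h(x)\,(1,\dots,1)\quad\text{for a.e. }x\in X^\circ \tag{6}$$
with a bounded function $h$. We call $h$ its *heat price*.

**Proposition 2.** *For a positive task, let $\gamma$ be the infimum of $\mathit{VD}$ over the networks that perform it and whose nonzero streams are all positive. There is a potential with $0\le h\le1$ and $\Delta\varphi=\gamma$.*

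*Proof.* Let $E$ be the vector space of finitely supported real functions on $X^\circ\times\{\mathsf L,\mathsf V\}$. Represent a positive stream $f$ by the function that equals $|f|$ at its composition and phase, and zero elsewhere. The *vector* of a task is the sum of its products minus the sum of its feeds. These vectors form the subspace $E_0\subset E$ defined by the $N$ mass balances.

The value $\gamma$ depends only on the vector. Indeed, suppose that $(\mathcal F,\mathcal P)$ and $(\mathcal F',\mathcal P')$ have the same vector, and take a network for the latter. For each phase and composition, the total flow in $\mathcal F$ and $\mathcal P'$ equals that in $\mathcal P$ and $\mathcal F'$. Mixing the former streams and splitting the result into the latter gives a network for $(\mathcal F,\mathcal P)$ with the same stages.

Thus $\gamma$ is a nonnegative function on $E_0$, and it is finite by Lemma 1. It is sublinear, because networks can be scaled and placed side by side. By the algebraic Hahn–Banach theorem, some linear functional $\Lambda\le\gamma$ on $E_0$ equals $\gamma$ at the given task. Extend $\Lambda$ linearly to $E$, and let $\varphi$ be its value on single streams. Then $\Delta\varphi=\gamma$ for the given task, and $\Delta\varphi\le\mathit{VD}$ for every network with positive streams.

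The functions $\varphi_{\mathsf L},\varphi_{\mathsf V}$ are positively homogeneous by construction. The inequality for a single mixer shows that they are subadditive, hence convex and locally Lipschitz. Call $x\in X^\circ$ *regular* if $\varphi_{\mathsf L}$ is differentiable at $x$ and $\varphi_{\mathsf V}$ at $y=y(x)$. Almost every $x$ is regular, by homogeneity and because $y(\cdot)$ is a diffeomorphism of $X^\circ$.

For regular $x$ and small $d\in\mathbb R^N$, consider the stage with inlets $x+d$, $y-d$ and outlets $x$, $y$. Its duty is $\sum_pd_p$, so
$$\varphi_{\mathsf L}(x)+\varphi_{\mathsf V}(y)-\varphi_{\mathsf L}(x+d)-\varphi_{\mathsf V}(y-d)\le\Bigl(\sum_pd_p\Bigr)^+. \tag{7}$$
Hence $(\nabla\varphi_{\mathsf V}(y)-\nabla\varphi_{\mathsf L}(x))\cdot d\le(\sum_pd_p)^+$ for all $d$. This is (6) with $0\le h(x)\le1$. ∎

### 5.3 Structure of Potentials

For $x\in X^\circ$, the function $t\mapsto\kappa_t(x,\mathsf L)$ decreases from $+\infty$ to $-\infty$ on each $I_q$. Denote its zero there by $\theta_q(x)$, and let $I=\bigcup_qI_q$.

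**Proposition 3.** *For every potential there are $c\in\mathbb R$ and a finite nonnegative measure $\mu$ on $I$, both determined by $h$, such that*
$$h(x)=c+\sum_{q=1}^{N-1}\mu\bigl((\alpha_{q+1},\theta_q(x))\bigr)\quad\text{a.e.}, \tag{8}$$
*and, for every positive task,*
$$\Delta\varphi=c\,\Delta V+\int_IG\,d\mu . \tag{9}$$
*Moreover, $\operatorname{ess\,inf}h=c$ and $\operatorname{ess\,sup}h=c+\mu(I)$.*

*Proof.* See Appendix A. ∎

### 5.4 Proof of Theorem 1

*Positive tasks.* The potential in Proposition 2 has $c\ge0$ and $c+\mu(I)\le1$. By (9),
$$\gamma=c\,\Delta V+\int_IG\,d\mu\le\max\Bigl\{0,\ \Delta V,\ \sup_IG\Bigr\}=G^*.$$

*Removing cycles.* Take a network for a positive task whose nonzero streams are positive, and let $\mathcal C$ be the list of its nonzero internal streams. Cutting all of them gives an acyclic network that turns $(\mathcal F,\mathcal C)$ into $(\mathcal P,\mathcal C)$.

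Choose $K$ so large that $r=KF-\sum_{f\in\mathcal C}f$ is positive, and regard $r$ as a liquid. Lemma 1 gives acyclic networks from $K\mathcal F$ to $(\mathcal C,r)$ and from $(\mathcal C,r)$ to $K\mathcal P$. Between them, place $n$ copies of the cut network, each passing $\mathcal C$ to the next. The result is acyclic and performs $n+K$ times the task, with duty $n\,\mathit{VD}+O(1)$. After scaling by $1/(n+K)$, its duty tends to $\mathit{VD}$ as $n\to\infty$. This proves part 2 for positive feeds.

*General feeds.* For a list $\mathcal S$ with total flow $F$ and for $0<\eta<1$, form $\mathcal S^\eta$ by replacing each $f$ with the positive stream $(1-\eta)f+\eta|f|F/|F|$ of the same phase. An acyclic network of duty at most $\eta|F|$ turns $\mathcal S$ into $\mathcal S^\eta$. It draws the fraction $\eta$ of every stream, mixes these parts as liquids, and returns the mixture in the original amounts and phases.

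It therefore suffices to show that the functions $G_\eta$ of the tasks $(\mathcal F^\eta,\mathcal P)$ satisfy $\limsup_{\eta\to0}G_\eta^*\le G^*$. Since the products are positive, their charges have a common sign at each $t$ outside some compact set $J\subset I$. At such a $t$, either $G_\eta(t)\le0$ or $G_\eta(t)\le\Delta\kappa_t=\Delta V$. On $J$, we have $G_\eta\to G$ uniformly. Part 2 follows.

*General products.* Proposition 1, applied to the network from $\mathcal P$ to $\mathcal P^\eta$, shows that the task $(\mathcal F,\mathcal P^\eta)$ has bound at most $G^*+\eta|F|$. Part 2 then gives a sequence as in part 3 with $\limsup\mathit{VD}\le G^*$. Conversely, $G(t)$ is continuous in the products for each fixed $t$. By (4), every such sequence has $\liminf\mathit{VD}\ge G(t)$ for all $t$. ∎

**Remark 2.** Fix the feeds and the number and phases of the products. The product lists with minimum duty at most $D$ are exactly those that satisfy mass balance and
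$$\sum_{\mathcal P}\kappa_t^+\le D+\sum_{\mathcal F}\kappa_t^+\qquad\text{for all }t\in\mathcal T .$$
These constraints are jointly convex in the product flows and $D$. Minimizing the duty subject to purity and recovery specifications is thus a convex problem. ∎

## 6. Effect of Heat Integration

At a fixed pressure, the boiling temperature of an ideal mixture is a decreasing function of $\bar\alpha(x)$. In a *heat-integrated* network, stage $s$ may pass heat $H_{ss'}\ge0$ to stage $s'$ whenever $s$ is strictly hotter, that is, whenever $\bar\alpha(x_s)<\bar\alpha(x_{s'})$. The *hot utility* is
$$\mathit{HU}=\sum_s\Bigl(Q_s+\sum_{s'}H_{ss'}-\sum_{s'}H_{s's}\Bigr)^+ .$$
With $0\ln0=0$, define the dimensionless free energy
$$g(f,\mathsf L)=\sum_pf_p\ln\frac{f_p}{|f|},\qquad g(f,\mathsf V)=\sum_pf_p\ln\frac{\alpha_1f_p}{\alpha_p|f|}.$$
It is a potential with heat price $\ln(\alpha_1/\bar\alpha(x))$. By (13) in Appendix A, this price equals $\sum_q\ln(\theta_q(x)/\alpha_{q+1})$. Hence $c=0$ and $d\mu=dt/t$ in Proposition 3, and every positive task satisfies
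$$\Delta g=\int_{\alpha_N}^{\alpha_1}G(t)\,\frac{dt}{t}. \tag{10}$$
Thus $\Delta g/\ln(\alpha_1/\alpha_N)$ is the average of $G$ with respect to $\ln t$.

**Theorem 2.** *All three parts of Theorem 1 hold for heat-integrated networks, with $\mathit{HU}$ in place of $\mathit{VD}$ and with $G^*$ replaced by*
$$H^*=\begin{cases}G^*,&N=2,\\[1mm] \max\Bigl\{0,\ \Delta V,\ \dfrac{\Delta g}{\ln(\alpha_1/\alpha_N)}\Bigr\},&N\ge3.\end{cases}$$
*Acyclicity refers to the material streams.*

For $N\ge3$, the lower bound is the classical one from the first and second laws. The new assertion is that it can be approached without changing the pressure.

*Proof. Lower bound.* Let $h:X\to[0,1]$ be a nonincreasing function of $\bar\alpha(x)$. Then
$$\sum_sh(x_s)Q_s\le\mathit{HU}+\sum_{s,s'}H_{ss'}\bigl(h(x_{s'})-h(x_s)\bigr)\le\mathit{HU}. \tag{11}$$
For $N=2$, every $h_t$ is such a function. It is constant for $t\notin I_1$, while for $t\in I_1$ the charge decreases and $\bar\alpha$ increases with $x_1$. So (4) and (11) give $\mathit{HU}\ge G^*$, and Theorem 1 supplies the networks. From now on, let $N\ge3$.

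Taking $h=1$ gives $\mathit{HU}\ge\sum_sQ_s=\Delta V$. Next, consider a stage of composition $x$. Gibbs' inequality gives
$$g(l^{\rm in},\mathsf L)\ge\sum_pl^{\rm in}_p\ln x_p,\qquad g(v^{\rm in},\mathsf V)\ge\sum_pv^{\rm in}_p\ln x_p+|v^{\rm in}|\ln\frac{\alpha_1}{\bar\alpha(x)},$$
where components with $x_p=0$ are absent from the stage and are omitted. The outlets satisfy the same relations with equality. So $g$ increases by at most $Q\ln(\alpha_1/\bar\alpha(x))$ at a stage, and it does not increase at other units. Applying (11) with $h=\ln(\alpha_1/\bar\alpha)/\ln(\alpha_1/\alpha_N)$ completes the proof that $\mathit{HU}\ge H^*$.

*Attainability.* Take a positive task and repeat the proof of Proposition 2, with $\gamma$ the infimum of $\mathit{HU}$. This gives a potential with $0\le h\le1$ and $\Delta\varphi=\gamma$.

Let $x,x'$ be regular, with $\bar\alpha(x)<\bar\alpha(x')$. Take the stage used in (7) at $x$ with $d=-\varepsilon e_1$, and at $x'$ with $d=\varepsilon e_1$. If the first passes heat $\varepsilon$ to the second, the pair needs no hot utility. Therefore $\varepsilon h(x')-\varepsilon h(x)+o(\varepsilon)\le0$, so $h(x')\le h(x)$.

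Use the coordinates $u_q=\ln\theta_q(x)$. By Appendix A, they range over an open box, and $\bar\alpha$ is proportional to $\exp(-\sum_qu_q)$. Thus $h$ is a.e. nondecreasing under every shift $w$ with $\sum_qw_q>0$, and $\sum_qw_q\partial_qh\ge0$ as a distribution. Passing to the limit, this also holds when $\sum_qw_q=0$. Taking $w=\pm(e_q-e_r)$ gives $\partial_qh=\partial_rh$ for all $q,r$.

By (8), $\partial_qh$ depends on $u_q$ alone. There are $N-1\ge2$ coordinates, so the common derivative is a constant $\lambda\ge0$. Hence $d\mu=\lambda\,dt/t$, with $c\ge0$ and $c+\lambda\ln(\alpha_1/\alpha_N)\le1$. By (9) and (10),
$$\gamma=c\,\Delta V+\lambda\,\Delta g\le H^*.$$

Cycles are removed as in §5.4, keeping the heat transfers within each copy. General feeds and products are handled with $\mathcal F^\eta$ and $\mathcal P^\eta$, since $H^*$ is continuous in the task. ∎

## 7. Comparison with Prior Approaches

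Table 1 evaluates both formulas for the three physical mixtures in §6 of Tumbalam Gooty et al. (2020). The feed and the pure products are liquids. In each case, (5) reproduces the reported optimum of MINLP (A).

| Case | $F$ | $\alpha$ | Maximizer of $G$ | Reported | $G^*$ | $H^*$ |
|---|---|---|---|---|---|---|
| A | 20, 30, 20, 20, 10 | 4.1, 3.6, 2.1, 1.42, 1 | 3.8964 | 402.7 | 402.7 | 110.4 |
| B | 5, 15, 25, 20, 35 | 7.98, 3.99, 3, 1.25, 1 | 1.1284 | 272.5 | 272.5 | 70.8 |
| C | 25, 10, 25, 20, 20 | 13.72, 3.92, 3.267, 1.21, 1 | 1.0769 | 260 | 260.0 | 59.8 |

*Table 1: Minimum duty without heat integration ($G^*$) and with it ($H^*$).*

The linear cut $\mathit{VD}\ge G^*$ holds at every point of (A) that is a limit of networks of stages, and the FTC point meets it with equality. Adding this one cut therefore closes the optimality gap for every $N$, including all 496 test instances of that paper. The MINLP remains useful for ranking configurations and for searches that exclude the FTC configuration.

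The cut is not implied by (A), which imposes Underwood's conditions on net flows, one column at a time.

**Proposition 4.** *There are six-component instances for which the optimal value of MINLP (A) is strictly less than $G^*$. For these instances, no sequence of networks approaches an optimal solution of (A).*

*Proof.* See Appendix B. ∎

## 8. Concluding Remarks

For ideal mixtures, the energy requirement of a separation is described by the single function $G$. Its peak is the least vapor duty over all flowsheets, and for sharp splits of one feed this is the duty of the FTC configuration. With heat integration and at least three components, only the first and second laws constrain the hot utility.

The attainability proofs give no bound on the number of stages. The networks of Theorem 2 may also need large internal flows and small temperature differences. It remains open how fast the bounds can be approached with a given number of stages, and what replaces them when relative volatilities vary with composition.

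## References

Canon, E., and James, F. (1992). Resolution of the Cauchy problem for several hyperbolic systems arising in chemical engineering. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 9, 219–238.

Drake, J. E., and Manousiouthakis, V. (2002). IDEAS approach to process network synthesis: minimum utility cost for complex distillation networks. *Chem. Eng. Sci.* 57.

Feinberg, M., and Lavine, R. (1983). Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality. *Arch. Rational Mech. Anal.* 82.

Fidkowski, Z., and Królikowski, L. (1987). Minimum energy requirements of thermally coupled distillation systems. *AIChE J.* 33.

Halvorsen, I. J., and Skogestad, S. (2003). Minimum energy consumption in multicomponent distillation. 3. More than three products and generalized Petlyuk arrangements. *Ind. Eng. Chem. Res.* 42, 616–629.

James, F., Peng, Y.-J., and Perthame, B. (1995). Kinetic formulation for chromatography and some other hyperbolic systems. *J. Math. Pures Appl.* 74.

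Jiang, Z., Tawarmalani, M., and Agrawal, R. (2022). Minimum reflux calculation for multicomponent distillation in multi-feed, multi-product columns: mathematical model. *AIChE J.* 68.

Mathew, T. J., Tawarmalani, M., and Agrawal, R. (2023). Relaxing the constant molar overflow assumption in distillation optimization. *AIChE J.* 69.

Nallasivam, U., et al. (2016). Global optimization of multicomponent distillation configurations: 2. Enumeration based global minimization algorithm. *AIChE J.* 62.

Rhee, H.-K., Aris, R., and Amundson, N. R. (1970). On the theory of multicomponent chromatography. *Philos. Trans. Roy. Soc. London A* 267, 419–455.

Serre, D. (2000). *Systems of Conservation Laws 2.* Cambridge University Press.

Tumbalam Gooty, R., Agrawal, R., and Tawarmalani, M. (2020). Advances in MINLP to identify energy-efficient distillation configurations. arXiv:2010.12113 (the version cited here). Published in *Operations Research*, doi:10.1287/opre.2022.2340.

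Underwood, A. J. V. (1948). Fractional distillation of multicomponent mixtures. *Chem. Eng. Prog.* 44.

## Appendix A. Proof of Proposition 3

**Coordinates.** Let $x\in X^\circ$, $y=y(x)$ and $\theta_q=\theta_q(x)$. By (3), and since $|y|=1$,
$$\sum_p\frac{y_p}{t-\alpha_p}=\frac{\prod_q(t-\theta_q)}{\prod_p(t-\alpha_p)},\qquad\text{so}\qquad y_p=\frac{\prod_q(\alpha_p-\theta_q)}{\prod_{r\ne p}(\alpha_p-\alpha_r)}. \tag{12}$$
Conversely, take any $\theta$ in the box $\Theta=\prod_qI_q$. The numerator and denominator of $y_p$ each have $p-1$ negative factors, so $y_p>0$. The partial fraction identity, with $t\to\infty$, gives $|y|=1$. Thus $x\mapsto\theta$ is a diffeomorphism from $X^\circ$ onto $\Theta$, and $y$ is affine in each $\theta_q$.

Setting $t=0$ in (12) and using $\sum_py_p/\alpha_p=1/\bar\alpha$ gives
$$\bar\alpha=\prod_p\alpha_p\Big/\prod_q\theta_q . \tag{13}$$
In this appendix, $\partial_q$ denotes $\partial/\partial\theta_q$. From $x_p=\bar\alpha y_p/\alpha_p$, we obtain
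$$\partial_qy_p=\frac{y_p}{\theta_q-\alpha_p},\qquad \partial_qx_p=x_p\Bigl(\frac1{\theta_q-\alpha_p}-\frac1{\theta_q}\Bigr)=\frac{\bar\alpha}{\theta_q}\,\partial_qy_p . \tag{14}$$

**Step 1: the measure.** The functions $A(\theta)=\varphi_{\mathsf V}(y)$ and $B(\theta)=\varphi_{\mathsf L}(x)$ are locally Lipschitz. Since $\sum_p\partial_qy_p=0$, equations (6) and (14) give
$$\partial_qB=\frac{\bar\alpha}{\theta_q}\,\partial_qA \tag{15}$$
almost everywhere, and hence as distributions. For $r\ne q$, equate the mixed derivatives of $B$ and use $\partial_r\bar\alpha=-\bar\alpha/\theta_r$. This yields
$$(\theta_q-\theta_r)\,\partial_q\partial_rA+\partial_qA-\partial_rA=0. \tag{16}$$
Applying $\partial_q$ gives $(\theta_q-\theta_r)\partial_r\partial_q^2A+\partial_q^2A=0$, which is the same as
$$\partial_r\Bigl[\frac{\partial_q^2A}{\theta_q-\theta_r}\Bigr]=0 .$$

For $t\in I_q$, let
$$w_q(t,\theta)=\frac{t\prod_{r\ne q}|t-\theta_r|}{\prod_p|t-\alpha_p|}.$$
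No factor changes sign. So $w_q$ is smooth, positive, independent of $\theta_q$, and affine in each other $\theta_r$.

The distribution $\partial_q^2A/w_q(\theta_q,\theta)$ therefore depends on $\theta_q$ alone. It is nonnegative, because $\varphi_{\mathsf V}$ is convex and $y$ is affine in $\theta_q$. Hence it is the product of a locally finite nonnegative measure on $I_q$ and Lebesgue measure in the other variables. Let $\mu$ be the sum of these measures over $q$.

**Step 2: a comparison function.** Fix $b\in\Theta$. For $t\in I_q$, let $\psi_t(s)=s^+$ if $t\ge b_q$, and $\psi_t(s)=s^-$ if $t<b_q$. On positive streams, define
$$\tilde\varphi=\int_I\psi_t(\kappa_t)\,d\mu(t).$$
By (12), $\kappa_t(y,\mathsf V)=w_q(t,\theta)(\theta_q-t)$ for $t\in I_q$, and by (3) the liquid charge has the same sign. So the integrand vanishes unless $t$ lies between $b_q$ and $\theta_q$. Locally in the stream, the integral is thus over a fixed compact subset of $I$. It follows that $\tilde\varphi$ is finite, convex and positively homogeneous.

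If no $\theta_q$ is an atom of $\mu$, dominated convergence allows differentiation under the integral. By (1), $\tilde\varphi$ then satisfies (6) with
$$\tilde h=\sum_q\Bigl[\mu\bigl([b_q,\theta_q)\bigr)-\mu\bigl((\theta_q,b_q)\bigr)\Bigr],$$
where intervals with reversed endpoints are empty. Step 1 did not use the boundedness of $h$, so the corresponding functions $\tilde A,\tilde B$ satisfy (15) and (16). Explicitly,
$$\tilde A(\theta)=\sum_q\int_{I_q}w_q(t,\theta)\,\psi_t(\theta_q-t)\,d\mu(t).$$
The $q$th term is affine in $\theta_r$ for each $r\ne q$, and $\psi_t''$ is the unit mass at zero. Hence $\partial_q^2\tilde A=\partial_q^2A$ for every $q$.

**Step 3: the remainder is linear.** The difference $D=A-\tilde A$ is affine in each variable, so it is a multi-affine polynomial. It also satisfies (16). For $q\neq r$, write $D=d_0+d_1\theta_q+d_2\theta_r+d_3\theta_q\theta_r$, with coefficients that depend on the other variables. Then (16) says that $d_1=d_2$. Thus $D$ is symmetric.

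Symmetric multi-affine polynomials in $N-1$ variables form a space of dimension $N$. It contains the $N$ linearly independent functions $y_p$ of (12). Hence $D=a\cdot y$ for some $a\in\mathbb R^N$. By (14) and (15), all derivatives of $B-\tilde B-a\cdot x$ vanish. By homogeneity, there is a constant $c_0$ such that
$$\varphi_{\mathsf V}(f)=\tilde\varphi_{\mathsf V}(f)+a\cdot f,\qquad \varphi_{\mathsf L}(f)=\tilde\varphi_{\mathsf L}(f)+a\cdot f-c_0|f|. \tag{17}$$

**Step 4: conclusion.** By (17), $h=\tilde h+c_0$ a.e. Since $h$ is bounded, $\mu$ is finite. Put $m=\sum_q\mu((\alpha_{q+1},b_q))$ and $c=c_0-m$. Then (8) holds. The derivatives of $h$ determine $\mu$, and then $h$ determines $c$. Letting $\theta$ tend to the lowest and highest corners of $\Theta$ gives the essential infimum and supremum.

For a positive task, the term $a\cdot f$ contributes nothing to $\Delta\varphi$, and the net liquid production is $-\Delta V$. Also, $\Delta\kappa_t^+=G(t)$ and $\Delta\kappa_t^-=G(t)-\Delta V$. Therefore (17) gives
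$$\Delta\varphi=\int_IG\,d\mu-m\,\Delta V+c_0\,\Delta V,$$
which is (9). ∎

## Appendix B. Proof of Proposition 4

**The constraints of (A).** Write $[i,j]$ for a mixture of components $i,\dots,j$. A column that splits $[i,j]$ into $[i,k]/[l,j]$ has net component flows $f^{\rm rs},f^{\rm ss}\ge0$ and vapor flows $V^{\rm rs},V^{\rm ss}$ in its rectifying and stripping sections. Let
$$R(t)=V^{\rm rs}+\sum_p\frac{\alpha_pf^{\rm rs}_p}{t-\alpha_p},\qquad S(t)=-V^{\rm ss}+\sum_p\frac{\alpha_pf^{\rm ss}_p}{t-\alpha_p}.$$
The roots $\theta_q\in I_q$ of the column are the zeros of $R+S$.

Besides mass balances and nonnegative flows, (A) requires threshold vapor flows $\Upsilon^{\rm rs}=V^{\rm rs}-e\ge0$ and $\Upsilon^{\rm ss}=V^{\rm ss}-e\ge0$, with an excess $e\ge0$, such that
$$R(\theta_q)\ge e\quad(l-1\le q\le k),\qquad R(\theta_q)=e\quad(l\le q\le k-1).$$
Both $R$ and $S$ are nonincreasing on $I_q$, and $R(\theta_q)=-S(\theta_q)$. So $R(\theta_q)\ge0$ whenever there is a *test point* $t\in I_q$ with $R(t)\ge0\ge S(t)$.

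**The instance.** Let $\alpha=(6,5,3+\delta,3,2,1)$ and $F_p=1/\alpha_p$, with liquid feed and pure liquid products. As $\delta\downarrow0$,
$$\delta G^*\ge\delta\,G(3+\delta/2)\to2 . \tag{18}$$
Use the admissible configuration in Table 2. It has reboilers at $[2,6]$, $[5,5]$ and $[6,6]$, and condensers at $[1,1]$ and $[2,2]$. The parameters in the table are defined below.

| Feed | Split | $\delta V^{\rm rs}$ | $\delta V^{\rm ss}$ |
|---|---|---|---|
| $[1,6]$ | $[1,4]/[2,6]$ | $\delta V_1$ | $\delta V_1$ |
| $[2,6]$ | $[2,5]/[3,6]$ | $v-u$ | $v-u$ |
| $[1,4]$ | $[1,1]/[2,4]$ | $\varepsilon+\delta V_1$ | $\varepsilon$ |
| $[2,5]$ | $[2,4]/[4,5]$ | $v$ | $u$ |
| $[3,6]$ | $[3,3]/[4,6]$ | $u$ | $v$ |
| $[2,4]$ | $[2,3]/[4,4]$ | $v'$ | $u'$ |
| $[2,3]$ | $[2,2]/[3,3]$ | $u+v'$ | $u$ |
| $[4,6]$ | $[4,5]/[6,6]$ | $u$ | $u+v$ |
| $[4,5]$ | $[4,4]/[5,5]$ | $u'$ | $u'$ |

*Table 2: A feasible point of MINLP (A).*

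**The first two columns.** Let $\theta_5\in(1,2)$ be the last root of the process feed, and let
$$\rho(t)=C\,\frac{(t-1)(t-2)}{t-\theta_5},\qquad\text{with $C$ chosen so that }\rho(6)=1 .$$
This function increases on $[2,\infty)$. In the first column, send the fraction $\rho(\alpha_p)$ of component $p$ to the distillate, and set $V_1=6C=O(1)$ and $e=0$. Comparing residues and limits at infinity gives $R=\rho\cdot(R+S)$. So $R$ vanishes at $\theta_1,\dots,\theta_4$. The liquid reflux equals $R(0)$, which is positive.

The second column has a liquid feed $f$. Send the fraction $(\alpha_p-1)/4$ of component $p$ to the distillate, and take $\Upsilon^{\rm rs}=\Upsilon^{\rm ss}=\frac14\sum_p\alpha_pf_p=O(1)$. Then $R-e=(R+S)(t-1)/4$ vanishes at all its roots. Moreover, $e\ge0$ for small $\delta$, provided that $v>u$.

**The other columns.** Column $[2,5]$ sends all of component 4 to its residue, and the remaining splits are sharp. As $\delta\to0$, both $\rho(\alpha_3)$ and $\rho(\alpha_4)$ tend to some $a\in(0,1)$. Put $b=(1-a)/2$. The pair $(\alpha_3f_3,\alpha_4f_4)$ tends to $(b,b)$ in the feeds $[2,5]$ and $[3,6]$, and to $(a+b,a)$ in the feed $[2,4]$.

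For $s\in[1/2,1)$, define $\sigma(s)\in(0,1)$ and $T(s)$ by
$$\frac{a+b}{1-\sigma}-\frac a\sigma=\frac b{1-s},\qquad T(s)=\frac bs+\frac b{1-s}+\frac a{\sigma}.$$
Then $\sigma(1/2)=1/2$ and $\sigma'(1/2)>0$. Hence $T(1/2)=2$ and $T'(1/2)=-4a\sigma'(1/2)<0$. Fix $s>1/2$ and $\varepsilon>0$ with $T(s)+3\varepsilon<2$, and set
$$u=\frac bs+\varepsilon,\qquad v=\frac b{1-s}+\varepsilon,\qquad u'=\frac a\sigma+\varepsilon,\qquad v'=\frac{a+b}{1-\sigma}+\varepsilon .$$
We have $v>u$ and $v'-u'=v-\varepsilon$, so all vapor balances in Table 2 hold. The liquid flows follow from the mass balances, and are nonnegative for small $\delta$.

Take $e=0$ in the last seven columns, which have no equality constraints. Their vapor flows are of order $1/\delta$. So, for small $\delta$, the midpoint of $I_q$ is a test point for every $q\ne3$. The root $\theta_3$ is constrained only in columns $[2,5]$, $[3,6]$ and $[2,4]$. There, use the test points $3+\delta s$, $3+\delta(1-s)$ and $3+\delta\sigma$, respectively. In each case, $\delta R\to\varepsilon$ and $\delta S\to-\varepsilon$.

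MINLP (A) also contains cuts that order the roots of a thermally coupled column and of its only parent. They hold here because the feed function of the child is the parent's $R$ or $S$, and $R\ge0\ge S$ at the relevant roots of the parent.

**The objective.** The total reboiler duty is $V_1+(u+v+u')/\delta$. Multiplied by $\delta$, it tends to $T(s)+3\varepsilon<2$. By (18), the duty is less than $G^*$ for small $\delta$. The upper bounds on flows in (A) exclude only points whose duty exceeds that of the FTC configuration, so this point is feasible. The last assertion of the proposition follows from part 3 of Theorem 1. ∎
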